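# A Tight Conditional Lower Bound for Node Overlap Removal by Block Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwyer, Marriott and Stuckey remove overlap among $n$ rectangles by generating separation constraints and merging variables into rigid blocks. The method was presented as taking $O(n\log n)$ time for bounded overlap, but a later repair raised the bound to $O(n^2\log n)$. We show that, assuming the all-pairs shortest paths (APSP) hypothesis, the right exponent is $3/2$. Any algorithm that computes the method's layout in $O(n^\gamma)$ time detects negative triangles in $s$-vertex graphs in $O(s^{2\gamma})$ time. This holds even if each node overlaps at most one other, the algorithm chooses the processing order, and it may err by a small fixed fraction of the shortest node side. We give a matching $O(n^{3/2}\log n)$ implementation for bounded overlap, whose vertical pass takes $O(n\log^2 n)$ time on every layout. Under the online matrix-vector conjecture, exponent $3/2$ is also necessary for maintaining the optimal cost of a sparse system of separation constraints as variables arrive.

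**Keywords:** graph layout, separation constraints, fine-grained complexity

## 1 Introduction

When the points of a graph drawing are replaced by labelled boxes, some boxes must usually be moved apart. Methods for doing so include force scans [4], quadratic programming [5] and stress models [6]; a comparison is given in [7]. The method of Dwyer, Marriott and Stuckey [1] makes a horizontal and then a vertical pass. Each pass generates separation constraints by a sweep and solves them with a block merging procedure, *satisfy_VPSC*.

The $O(n\log n)$ bound in [1] relies on priority queues whose order can become stale, in which case constraints may be left violated. The authors published a correction [2], and their addendum [3] repairs the queues with a worst-case bound of $O(n^2\log n)$. When all gaps are zero the procedure is, up to ties, the generalized pool-adjacent-violators algorithm of isotonic regression, whose standard bound is $O(n^2)$ [8]. We ask whether a better implementation could produce the intended layout in the time originally claimed.

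We first give a conditional negative answer. From a weighted graph on $s$ vertices we build $O(s^2)$ rectangles, each overlapping at most one other, whose adjusted layout reveals whether the graph has a negative triangle. Only the final coordinates are inspected, so the reduction applies to every way of computing them. Under the APSP hypothesis it excludes time $O(n^{3/2-\varepsilon})$. Excluding near-linear time needs only the much weaker assumption that negative triangles cannot be detected in $s^{2+o(1)}$ time.

We then implement the procedure in $O(n\sqrt m\log n+(n+m)\log^2 n)$ time for $m$ constraints, and in $O(n\log^2 n)$ time when the constraint graph is planar. The vertical constraints are always planar, so the difficulty lies in the horizontal pass.

The closest earlier results concern average-linkage clustering. Dhulipala et al. [9] obtain time $\tilde O(n\sqrt m)$, and near-linear time on planar graphs, by assigning each edge of a contracted graph to one endpoint. Our implementation adapts that idea. Bateni et al. [10] prove a matching conditional bound for combinatorial algorithms on sparse graphs, using one round of merges per vertex to search for a triangle. We also use rounds, and we lay a matrix out on a grid as Abboud and Dahlgaard [11] do for dynamic planar problems. What is new is a realization of weighted rounds by rectangles that survives the constraint generator and works for every processing order.

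## 2 Background

A *separation constraint* $u+a\le v$ has *gap* $a$ and *violation* $u+a-v$. Its *slack* is the negative of its violation. The *VPSC problem* [1] gives each variable a desired value and a positive weight. It asks for an assignment that satisfies a set of separation constraints and minimizes the *cost*, the weighted sum of squared displacements from the desired values. The constraints form a simple acyclic directed graph. In overlap removal, the variables are coordinates of node centres and all weights are 1.

**Merging.** A *block* is a set of variables at fixed offsets from one another, placed so that its weighted mean displacement is zero. A *merging run* processes the variables in a topological order. Each new variable starts as the current block. While some violated constraint enters the current block from another block, the run picks one and joins the two blocks so that it is tight. The union is repositioned and becomes the current block. Blocks are never split.

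By *satisfy_VPSC* we mean the rule specified in [1]: a merging run that always picks a most violated entering constraint. The following is Theorem 5 of [1], which is valid for this rule.

**Lemma 1.** *After satisfy_VPSC processes a variable, all constraints among the processed variables hold.*

*Proof.* See Appendix B.

*Example 1.* Let $p,q,r,p',r'$ have unit weights and desired values $4,3,5,-4,-1$, with constraints $p\le r$, $q\le r$, $p\le p'$ and $r\le r'$. Process them in that order. When $r$ is processed, $p\le r$ heads its queue. Then $p$ merges with $p'$ and moves to 0, and $r$ merges with $r'$ and moves to 2. The old head is satisfied but $q\le r$ is violated. Thus moving one block can reorder the queue of another.

**Generating constraints.** For nodes with centres $(x_v,y_v)$, widths $w_v$ and heights $h_v$, put
$$olap_x(u,v)=\tfrac12(w_u+w_v)-|x_u-x_v|,$$
and define $olap_y$ likewise. Two nodes *overlap* if both quantities are positive.

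The horizontal generator of [1] sweeps in $y$, keeping the open nodes sorted by $x_v$. When $v$ opens, it walks away from $v$ in each direction and treats each node $u$ that it meets as follows.

- If $olap_x(u,v)\le0$, it pairs $u$ with $v$ and stops.
- If $0<olap_x(u,v)\le olap_y(u,v)$, it pairs them and continues.
- Otherwise it skips $u$ and continues.

Existing pairs between a left partner and a right partner of $v$ are then discarded. Each surviving pair, with $u$ left of $v$, yields the constraint $x_u+\frac12(w_u+w_v)\le x_v$.

The vertical generator exchanges the axes and pairs an opening node only with its immediate neighbours. The vertical pass leaves $x$-coordinates unchanged.

**Assumptions.** We consider deterministic algorithms on a word RAM. Our upper bounds count arithmetic operations, which take constant time for unit weights and data of $O(\log n)$ bits.

In *Negative Triangle* we are given $s\times s$ integer matrices $A,B,C$ with entries in $[-W,W]$, where $1\le W\le s^{O(1)}$. We must decide whether $A_{ij}+B_{iq}+C_{jq}<0$ for some $i,j,q$. An $O(s^{3-\delta})$ algorithm with $\delta>0$ would give an $O(s^{3-\delta'})$ algorithm, with $\delta'>0$, for APSP with polynomially bounded integer weights [12]. The *APSP hypothesis* says that there is no such algorithm.

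In *online matrix-vector multiplication* (OMv) we receive a Boolean $N\times N$ matrix and then $N$ vectors. Each Boolean product must be returned before the next vector arrives. The *OMv conjecture* [13] excludes total time $O(N^{3-\delta})$ for every $\delta>0$.

## 3 Generating Hard Layouts

Fix an instance of Negative Triangle and put
$$M=10W,\qquad H=40sM,\qquad U=12H.$$

The layout consists of $2s$ left-to-right sequences of nodes, called *wires* and named $L_1,\dots,L_s,R_1,\dots,R_s$. Each wire will grow as one block that drifts left. Wires $L_i$ and $R_j$ cross, leaving a clearance that encodes $A_{ij}$. In round $q$ their drifts encode $B_{iq}$ and $C_{jq}$, and a negative triangle makes them collide.

We first describe a *nominal* layout in units of $U$. A node on *track* $\tau$ has its centre at height $\tau$, and we specify it by its $x$-interval. A *post* has height $4/3$, a *bar* has height $1/2$, and a *thin bar* has height $1/3$.

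**The crossings.** Wire $R_j$ lies on its *home track* $j$. It begins with bars $[j,j+1]$ and $[j+1,j+2]$. For $i=1,\dots,s$ it continues with a thin bar $e_{ij}$ and a bar $b_{ij}$:
$$e_{ij}=[3i+j-1,\;3i+j+1],\qquad b_{ij}=[3i+j+1,\;3i+j+2].$$

Wire $L_i$ begins with a staircase of posts $[3i+\tau,\,3i+\tau+1]$ on tracks $\tau=-1,0,\dots,2s+1-i$. The last of these is its home track. For $1\le j\le s$, its post on track $j$ is called $a_{ij}$.

```
track j-1   [ post ]                     L_i
track j             [ a_ij ]             L_i
track j     [     e_ij     ][ b_ij ]     R_j
track j+1                   [ post ]     L_i
```
**Fig. 1.** Nominal $x$-intervals at a crossing. The post $a_{ij}$ overlaps $e_{ij}$.

**The clock.** To the right of the crossings we add *clock posts* in $2s$ rounds. Each round has $4s-2$ posts, on tracks
$$2s,\;2s-1,\;\dots,\;1,\;2,\;\dots,\;2s-1.$$
Counting over all rounds from $z=1$, the $z$th clock post is $[4s+2+2z,\,4s+3+2z]$. It is appended to the wire whose home track it occupies, preceded by one bar that fills the space from the previous end of that wire.

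**The pushes.** Put $\alpha_i(0)=\beta_j(0)=0$, put $\alpha_i(q)=qM$ for $s<q\le2s$, and put
$$\alpha_i(q)=qM+2B_{iq},\qquad \beta_j(q)=(q+1)M-2C_{jq}\qquad(1\le q\le s).$$
The first clock post of $L_i$ in round $q$ has *push* $\alpha_i(q)-\alpha_i(q-1)$. For $q\le s$, the first clock post of $R_j$ in round $q$ has push $\beta_j(q)-\beta_j(q-1)$. These pushes lie in $(0,3M]$. All other nodes have push 0.

**The final layout.** Multiply all coordinates by $U$ and then move some vertical sides.

1. Move the left side of the second node of each wire left by 1.
2. If the $p$th node of a wire has push $P>0$, move its left side left by $pP$. Move the left side of the next node, if there is one, right by $(p-1)P$.
3. Move the right side of $a_{ij}$ and the left side of its successor in $L_i$ left by $\sigma_{ij}=M+2A_{ij}+1$.

Call the result $\Lambda(A,B,C)$. A constraint between consecutive nodes of a wire is a *wire constraint*. The constraint from $a_{ij}$ to $b_{ij}$ is *test* $(i,j)$. A constraint is *idle* if its initial slack is at least $U-2H$.

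**Theorem 1.** *The layout $\Lambda(A,B,C)$ has at most $24s^2$ nodes, with sides at integer coordinates of magnitude $O(s^3W)$. Each node overlaps at most one other. The horizontal generator produces every wire constraint, every test, and an idle constraint from each clock post to the next. All other constraints that it produces are idle.*

*Proof.* See Appendix B.

The constraints between clock posts force every topological order to respect the rounds. The last $s$ rounds push only the wires $L_i$. They widen every clearance, unless a collision has already joined two wires.

**Theorem 2.** *Consider any merging run on the horizontal constraints of $\Lambda(A,B,C)$. If there is a negative triangle, some test has slack 0 in the output. Otherwise every test has slack at least $sM/2$.*

*Proof.* See Appendix B.

## 4 Merging Blocks Efficiently

We now implement *satisfy_VPSC* without stale queues. Initially every variable is a singleton block. A block $b$ stores a reference position $b.posn$ and the two weighted sums needed to recompute it, as in [1]. Its *rank* is $\lfloor\log_2|b|\rfloor$.

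For a constraint $c$ from $u$ to $v$, let
$$g(c)=\mathit{offset}[u]+gap(c)-\mathit{offset}[v].$$
If $c$ runs from block $a$ to block $b$, its violation is $a.posn+g(c)-b.posn$. Among the constraints from $a$ to $b\ne a$ we therefore need only one that maximizes $g$. We call it the *link* from $a$ to $b$, and keep all links in a dictionary indexed by their two blocks.

Each block has a list and a priority queue. If $a$ has smaller rank than $b$, the link from $a$ to $b$ goes on the list of $a$, and into the queue of $b$ with key $a.posn+g(c)$. Otherwise it goes only on the list of $b$. Thus a block lists only links to or from blocks of at least its own rank. The two operations are shown in Figure 2.

```
function most_violated(b)
  compare the top of b's queue with the entering links on b's list
  return one of greatest violation, if any exists

procedure join(p, q, c)                  /* |p| >= |q| */
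  Z := variables of q
  if rank(p ∪ q) > rank(p) then add the variables of p to Z
  delete all links incident to blocks contained in Z
  move q's variables into p, with offsets making c tight
  recompute p.posn
  for each non-internal constraint incident to Z do
    create or improve the corresponding link
  refresh the key of each leaving link on p's list
```
**Fig. 2.** Finding a most violated entering constraint, and merging across a constraint.

**Theorem 3.** *For $n$ variables, $m$ constraints and any topological order, satisfy_VPSC can be executed in $O(n\sqrt m\log n+(n+m)\log^2 n)$ time. If the constraint graph is planar, the same implementation takes $O(n\log^2 n)$ time.*

*Proof.* See Appendix B.

**Theorem 4.** *The vertical pass can be executed in $O(n\log^2 n)$ time on every layout. If each node initially overlaps $O(1)$ others, both passes can be executed in $O(n^{3/2}\log n)$ time.*

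*Proof.* See Appendix B.

## 5 Results

Under the APSP hypothesis, the exponent in Theorem 4 cannot be lowered.

**Theorem 5.** *Consider layouts with integer side coordinates of $O(\log n)$ bits in which each node overlaps at most one other. Suppose an algorithm takes $O(n^\gamma)$ time, $\gamma\ge1$, to compute the output of some merging run on their horizontal constraints. It may choose the run, and may err in each coordinate by $1/2000$ of the shortest node side. Then Negative Triangle can be solved in $O(s^{2\gamma})$ time. In particular, the APSP hypothesis implies $\gamma\ge3/2$.*

*Proof.* Build $\Lambda(A,B,C)$ in $O(s^2)$ time and run the algorithm. The shortest side is $U/3=160sM$, so the output gives every test slack to within $0.16\,sM$. By Theorem 2, there is a negative triangle exactly when one of these $s^2$ estimates is below $sM/4$. ∎

The construction also limits incremental solvers, including those that split blocks. An *online solver* receives variables in a topological order, each with its desired value and entering constraints. After each arrival it reports the current cost to within $1/40$. We consider two versions: reporting the cost of the *satisfy_VPSC* assignment, and reporting the optimal cost.

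**Theorem 6.** *Assume the OMv conjecture and let $\varepsilon>0$. In neither version can an online solver take total time $O(n^{3/2-\varepsilon})$, even for at most $n$ unit-weight variables, $O(n)$ constraints and data of $O(\log n)$ bits.*

*Proof.* See Appendix B.

## 6 Example layout

Take $s=W=1$, $A=(-1)$ and $B=C=(0)$. There are two wires of eight nodes each, and the test has initial slack $\sigma_{11}=9$. Process the crossing first, and then each clock post immediately after its bar.

The first clock post is the sixth node of $L_1$. It gives $a_{11}$ displacement $\frac16-10$. The second is the sixth node of $R_1$. Merging it into its wire gives $b_{11}$ displacement $\frac16-20$. The test is now violated by 1, so the wires merge and the test remains tight.

If instead $A=(0)$, then $\sigma_{11}=11$ and the test has slack 1 at that moment. Both nodes finish with displacement $\frac18-20$, and the final slack is 11.

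## 7 Conclusion

For bounded overlap, and assuming the APSP hypothesis, the layout specified in [1] has time complexity with exponent exactly $3/2$. The hardness comes from overlaps that the horizontal generator postpones to the vertical pass, since these let blocks cross.

Theorem 5 concerns merging runs. It does not cover methods that split blocks, or that pick violated constraints globally. Nor does it cover the offline optimum of VPSC, whose dual is a convex-cost flow problem of the kind solved to high accuracy in almost-linear time in [14]. Our clock uses bars of aspect ratio $\Theta(\sqrt n)$. We leave open whether the bound holds for all processing orders when all node sides are comparable.

# APPENDIX

## A Optimal placement of the wires

A wire has at most $2s+2$ nodes before the clock and gains at most four per round, so it has at most $12s$ nodes. Let $P_p$ be the push of its $p$th node, and put $\Pi_t=P_1+\dots+P_t$. Then $P_1=P_2=0$ and $0\le\Pi_t\le3sM$.

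Write $[\cdot]$ for the indicator of a condition. In terms of displacements $D_p$, the wire constraints are $D_{p-1}+\omega_p\le D_p$, where
$$\omega_p=[p=2]+pP_p-(p-2)P_{p-1}.$$
Rule 3 contributes nothing to $\omega_p$, because it moves two touching sides equally.

Define the *ideal placement* of the first $t$ nodes by
$$D^t_p=\frac1t-[p=1]-\Pi_t+\Pi_{p-1}+pP_p\qquad(1\le p\le t).\tag{1}$$

**Lemma 2.**

*(a) The ideal placement makes the wire constraints tight, has mean displacement zero, and satisfies $|D^t_p|\le H$.*

*(b) If $t\ge2$, the first $t-1$ nodes are ideally placed and node $t$ has displacement 0, then the wire constraint entering node $t$ is violated.*

*(c) If $D$ satisfies the wire constraints among the first $t$ nodes, then*
$$\sum_p D_p^2\ \ge\ \sum_p(D^t_p)^2+\sum_p(D_p-D_p^t)^2 .$$

*Proof.* Subtraction gives $D_p^t-D_{p-1}^t=\omega_p$. Since $\sum_{p\le u}(\Pi_{p-1}+pP_p)=u\Pi_u$, we have
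$$\lambda_u:=-\sum_{p\le u}D_p^t=1-\frac ut+u(\Pi_t-\Pi_u)\ge0,\qquad\lambda_t=0.$$
Also $-1-3sM\le D_p^t\le1+36sM$. This proves (a).

The violation in (b) is $D_{t-1}^{t-1}+\omega_t=1/(t-1)+tP_t>0$.

For (c), put $\Delta_p=D_p-D_p^t$. The wire constraints say that $\Delta$ is nondecreasing. Summation by parts gives
$$\sum_pD_p^t\Delta_p=\sum_{u<t}\lambda_u(\Delta_{u+1}-\Delta_u)\ge0.$$
Expanding $\sum_p(D_p^t+\Delta_p)^2$ finishes the proof. ∎

Call an order of the nodes *valid* if it respects the wire constraints, the tests and the sequence of clock posts. A prefix of a valid order contains a prefix of each wire. Its ideal placement applies (1) to each wire separately.

**Lemma 3.** *Consider the ideal placements of the prefixes of a valid order.*

*(a) Suppose a prefix contains both ends of test $(i,j)$ and exactly $q$ positive pushes of $R_j$. If the test is violated, then $q\ge1$, $A_{ij}+B_{iq}+C_{jq}<0$, and the violation exceeds $1/2$.*

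*(b) If $A_{ij}+B_{iq}+C_{jq}<0$, then test $(i,j)$ is violated in the prefix ending at the $q$th positive push of $R_j$.*

*(c) In the ideal placement of all the nodes, every test has slack at least $sM/2$.*

*Proof.* The nodes $a_{ij}$ and $b_{ij}$ are not first in their wires, and they precede all positive pushes there. By (1), each has displacement $1/t-\Pi_t$, where $t\ge2$ is the length of its wire's prefix. If the prefix contains $q'$ positive pushes of $L_i$, the violation is therefore
$$\beta_j(q)-\alpha_i(q')-\sigma_{ij}+\eta,\qquad|\eta|<\tfrac12.\tag{2}$$
Apart from $\eta$, this is an odd integer. It is negative if $q=0$.

In each round the push of $L_i$ precedes that of $R_j$. Hence $q'\ge q$, with equality in the prefix named in (b). For $q\ge1$,
$$\beta_j(q)-\alpha_i(q)-\sigma_{ij}=-2(A_{ij}+B_{iq}+C_{jq})-1.$$
Since $\alpha_i$ is increasing, (a) and (b) follow.

For (c), take $q=s$ and $q'=2s$ in (2). The slack is $sM+2A_{ij}+2C_{js}+1-\eta\ge sM-4W\ge sM/2$. ∎

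## B Proofs

**Proof of Lemma 1.** Assume that the previously processed variables are feasibly placed. No constraint leads from the new variable to them, so all constraints hold if it starts sufficiently far right. Slide its block left towards its optimum. Leaving constraints gain slack, and all entering constraints lose slack at the same rate.

If the block reaches its optimum without a violation, stop. Otherwise, the entering constraints that first become tight are exactly those that would be most violated at the optimum. At that moment, join the blocks across the one chosen by *satisfy_VPSC*. One part is right of its optimum and the other is at its optimum, so the union is right of its own optimum. Continue sliding left.

This motion preserves feasibility and produces the same blocks, offsets and final positions as *satisfy_VPSC*. ∎

**Proof of Theorem 1.** There are $2s$ wires of at most $12s$ nodes. Nominal side coordinates are multiples of $1/12$ of magnitude $O(s^2)$, which gives the coordinate bound. No side is moved twice, and each moves by at most $36sM\le H$.

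*Pairs that can be open together.* Call two nodes *concurrent* if their vertical extents meet. This happens exactly when they share a track or are posts on adjacent tracks. In both cases $olap_y\ge U/3$.

In nominal units, concurrent staircase posts of different wires are at least 1 apart. Everything before the clock ends by $x=4s+2$, so each clock post is at least 1 from every other post. On the home track of $L_i$, the posts of other wires lie to the left of the last staircase post of $L_i$. With the coordinates of $R_j$, this leaves three kinds of concurrent pair.

- *Crossing pairs* $(e_{ij},a_{ij})$. Here $olap_x\ge U>5U/6=olap_y$, so a walk from either node skips the other.
- *Abutting pairs*, whose nominal intervals share just an endpoint. These are the consecutive nodes of a wire and the pairs $(a_{ij},b_{ij})$. Here $olap_x\le H<olap_y$.
- *Far pairs*, whose nominal intervals are at least 1 apart. Their final horizontal distance is at least $U-2H$.

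After scaling, nominal centres of concurrent nodes differ in $x$ by at least $U/2$. Moving the sides therefore preserves their order. It follows that every generated constraint is a wire constraint, a test, or idle.

*Overlaps.* The overlapping pairs are the crossing pairs, the first two nodes of each wire, and each post of positive push with its preceding bar. No node belongs to two such pairs.

*Required constraints.* Let $(u,v)$ be an abutting pair or two consecutive clock posts. Call a third node an *obstacle* if it is concurrent with both and its centre lies between theirs in $x$. If there is no obstacle, the walk from whichever node opens later reaches the other and pairs them. The pair can be discarded only by an obstacle that is paired with both.

Suppose $u,v$ are posts on adjacent tracks. An obstacle would have to be a post on one of those two tracks, and the spacing above excludes this.

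Otherwise $u,v$ share a track and at least one is a bar or thin bar. An obstacle must then lie on that track. The only case is $(u,v)=(e_{ij},b_{ij})$, with obstacle $a_{ij}$. Since $e_{ij}$ is thinner, it opens after $b_{ij}$. Its walk skips $a_{ij}$ and reaches $b_{ij}$. The pair is never discarded, because $a_{ij}$ is never paired with $e_{ij}$.

The argument holds however ties between events are broken. ∎

**Proof of Theorem 2.** By Theorem 1, the order of the run is valid. We claim that, until the run first merges across a test, each completed step leaves every nonempty wire prefix as one ideally placed block.

Suppose this holds and a new node arrives with displacement 0. While all displacements have magnitude at most $H$, an idle constraint has slack at least $U-4H>0$. If the new node is $b_{ij}$, its test is also satisfied, because $a_{ij}$ has displacement at most $1/2<\sigma_{ij}$.

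If the node is first in its wire, it is already ideally placed and the step ends. Otherwise Lemma 2(b) shows that its wire constraint is the only violated entering constraint. The run merges across it, and by Lemma 2(a) the result is ideally placed. Now only a test can be a violated entering constraint. The run either merges across a test or ends the step, which proves the claim.

If there is no negative triangle, Lemma 3(a) shows that no test is ever violated. The output is ideal, and Lemma 3(c) applies.

If there is a negative triangle $(i,j,q)$, suppose that no test has been used before the $q$th positive push of $R_j$. Once that post joins its wire, test $(i,j)$ enters the current block and is violated, by Lemma 3(b). The run must then merge across some test. Blocks are rigid and never split, so a test that has been used is tight in the output. ∎

**Proof of Theorem 3.** A block moves only in *join*. Every link whose key depends on that block's position is on its list and is refreshed. Links affected by a change of offset or rank are rebuilt. Thus all keys are current, and *most_violated* is correct.

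Use balanced search trees for the dictionary and the queues, and doubly linked lists with cross pointers. Whenever a variable belongs to $Z$, the rank of its block increases, so this happens $O(\log n)$ times. The links to be deleted are found by scanning the constraints incident to $Z$. Initialization and rebuilding therefore take $O((n+m)\log^2n)$ time.

Regard each union as a new block. There are fewer than $2n$ blocks, and each is queried once, when it becomes current. Let $d(b)$ be the number of blocks adjacent to $b$ at that moment whose rank is at least that of $b$. Its list then has at most $2d(b)$ links. Scanning and refreshing take $O((n+\sum_b d(b))\log n)$ time in total.

Fix a rank $\rho$. Call a block of rank $\rho$ a *seed* if it contains no earlier block of that rank. Seeds are disjoint, so there are at most $n/2^\rho$. A merge raises the larger rank by at most one, so every block of rank at least $\rho$ contains a seed. A block of rank exactly $\rho$ is too small to contain two. The blocks of rank $\rho$ containing a given seed are nested and have distinct sizes, so there are at most $2^\rho$ of them.

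Grow a *cell* from each seed. Whenever a block of rank below $\rho$ merges with one of rank at least $\rho$, add its variables to the cell containing the other end of the merging constraint. Cells are disjoint, are connected in the undirected constraint graph, and only grow. At all times, a block of rank at least $\rho$ is the union of the cells of its seeds.

Let $G_\rho$ be the simple adjacency graph of the final cells. It is a minor of the constraint graph with at most $n/2^\rho$ vertices. A block $b$ of rank $\rho$ is a single cell, and the blocks counted by $d(b)$ contain distinct cells adjacent to it. So $d(b)$ is at most the degree of that cell in $G_\rho$, and
$$\sum_{b\text{ of rank }\rho}d(b)\le2^{\rho+1}|E(G_\rho)|.$$

In general $|E(G_\rho)|\le\min(m,n^2/4^\rho)$. Splitting the sum over $\rho$ at $2^\rho=n/\sqrt m$ gives two geometric series, with total $O(n\sqrt m)$. In the planar case $|E(G_\rho)|\le3n/2^\rho$, so the total is $O(n\log n)$, and also $m\le3n$. ∎

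**Proof of Theorem 4.** We use the standard bar visibility argument [15]. Represent each node by a horizontal segment from the index of its opening event to that of its closing event. Place the segments at distinct heights, following the order used by the scan line.

Each vertical constraint joins two nodes that are adjacent in the scan line at some event. Draw it vertically at that event's index. Its interior meets no node segment and no other constraint. Contracting the node segments shows that the constraint graph is planar.

By Theorems 1 and 3 of [1], vertical generation takes $O(n\log n)$ time. For bounded overlap, horizontal generation takes the same time and yields $O(n)$ constraints. Our Theorem 3 now gives both bounds. ∎

**Proof of Theorem 6.** Suppose there is such a solver. We may assume $\varepsilon\le1/2$.

*Answering queries on a small matrix.* Let $Q$ be a Boolean $s\times s$ matrix. A *query* gives Boolean vectors $u,v$ and asks whether $u_i=Q_{ij}=v_j=1$ for some $i,j$. A *session* answers queries online, and ends after $s$ queries or at the first positive answer. We show that a session takes $O(s^{3-2\varepsilon})$ time.

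Set $W=1$ and $A_{ij}=-Q_{ij}$. For the $q$th query set $B_{iq}=1-u_i$ and $C_{jq}=1-v_j$. The answer is positive exactly when some $(i,j,q)$ is a negative triangle.

Give the solver the variables of $\Lambda(A,B,C)$ with only the wire constraints and tests. First supply the nodes before the clock, from left to right. On query $q$, supply the posts of round $q$, each preceded by its bar. This order is valid, and the data supplied depend only on queries already seen.

Until an ideal placement violates a test, it is optimal by Lemma 2(c). It is also the *satisfy_VPSC* assignment, by the proof of Theorem 2. At the first violation, which exceeds $1/2$ by Lemma 3(a), any feasible assignment must change the difference between the two ends of that test by more than $1/2$. By Lemma 2(c), its cost exceeds the ideal cost by more than $1/8$. This applies to the optimum and, by Lemma 1, to *satisfy_VPSC*.

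The ideal cost of a wire prefix is $\sum o_p^2-(\sum o_p)^2/t$, where the offsets $o_p=\omega_2+\dots+\omega_p$ are integers. We can therefore maintain the total ideal cost to within $1/40$ in constant time per arrival. The first violation occurs exactly when the reported cost first exceeds our estimate by more than $1/16$. By Lemma 3, this happens in the round of the first positive query. A session uses $O(s^2)$ variables and constraints, which gives the claimed time.

*Solving OMv.* We use the standard blocking technique of [12, 13]. Put $s=\lceil N^{1/4}\rceil$, pad the matrix with zeros, and divide it into $s\times s$ submatrices. Keep one session for each.

For each input vector, query every submatrix in turn. Take $v$ to be the relevant part of the vector, and let $u$ mark the rows whose output is not yet known to be 1. After a positive answer, multiply that submatrix by $v$ directly in $O(s^2)$ time. Start a new session whenever one ends.

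This finds every 1 in the product. Each positive answer finds a new one, so there are at most $N^2$ positive answers overall. The number of sessions is thus $O(N^3/s^3+N^2)$, and the total time is
$$O\big((N^3/s^3+N^2)\,s^{3-2\varepsilon}\big)=O\big(N^{3-\varepsilon/2}+N^{11/4}\big).$$
This contradicts the OMv conjecture. ∎
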